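# Trading Budget for Data in the Feature Deception Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who disguises her machines pays twice: for the disguise, and for the attacks she must observe in order to choose it. We determine the exchange rate between these two resources in the feature deception problem of Shi et al. Suppose that the attacker's weights have norm at most $W$, and that the defender may exceed her budget by a fraction $\beta$. (1) We show that the worst-case number of attacks needed to come within $\epsilon$ of the optimal loss is
$$\frac{\min\{W,1/\beta\}}{\epsilon}+\frac1{\epsilon^2},$$
up to logarithms and a polynomial in the number $m$ of features. The lower bound uses two targets and a Chinese remainder construction. (2) With binary features and no overrun, we show that exponentially many attacks in $m$ can be necessary. (3) With binary or categorical features and any inverse-polynomial overrun, we give an algorithm whose time and data are polynomial, however large the weights are.

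## 1 Introduction

An intruder chooses a machine to attack by what he can see of it, such as its operating system and its open ports. A defender can falsify these signals and steer him toward a machine of little value. To do so she must know what he is looking for, and she can find out by watching him attack a honeynet.

Shi et al. [15] formalized this as the *feature deception problem (FDP)*. They learn the attacker's logit score function from observed attacks, and then optimize the displayed features under a budget. Their sample bound is proportional to $1/\rho$, where $\rho$ is the smallest attack probability. For weights of norm $W$, this probability can be as small as $e^{-W}$. The guarantee is therefore weakest against nearly rational attackers.

The budget plays no role in their learning stage. Yet the defender needs only one good configuration that she can afford, and which facts about the attacker matter depends on what she can afford. We ask: *how much data does a little extra budget save?*

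**Our Contributions.** Let $\Lambda=\min\{W,1/\beta\}$, where $\beta$ is the permitted overrun. We make three contributions, summarized in Table 1.

First, we give an algorithm that observes a number of attacks essentially linear in $\Lambda$. The number is independent of $\rho$ and polylogarithmic in the number $n$ of targets. The algorithm allows arbitrary feasible sets and costs at each target, and tolerates data poisoning.

Second, we prove a lower bound that matches in $W$, $\beta$ and $\epsilon$ simultaneously. It rests on an additive ranking of categorical profiles in which very many adjacent pairs can be brought to a tie, separately, without disturbing the rest.

Third, we give a polynomial-time algorithm with nearly linear data dependence on $1/\beta$. Thus a one percent overrun can reduce the required data from exponential to polynomial.

| Setting | Number of attacks | Reference |
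|---|---|---|
| Learn, then plan | $\tilde O(\alpha^4m^5/(\rho\epsilon^2))$ | [15] |
| Any instance | $\tilde O(m^4/\epsilon^2+\Lambda(m/\epsilon+m^4))$ | Theorem 1 |
| Two targets, categorical features | $\tilde\Omega(\Lambda/\epsilon+1/\epsilon^2)$ | Theorem 2 |
| Two targets, binary features, $\beta=0$, large $W$ | $\Omega(1.618^m/\epsilon)$ | Theorem 3 |
| Discrete features, any $W$, polynomial time | $\tilde O(n^2m^4/(\beta\epsilon^2))$ | Theorem 4 |

*Table 1. Here $\alpha$ is the norm of the inverse feature difference matrix of [15]. Tildes hide polylogarithmic factors.*

## 2 Feature Deception with an Unknown Attacker

*Profiles.* A machine displays a *profile* from a finite set $X\subset[0,1]^m$. A categorical feature is encoded one-hot, and every machine displays exactly one of its values. Our upper bounds do not depend on $|X|$. The continuous features of [15] are therefore covered by rounding toward their actual values on a grid of mesh $O(\epsilon/W)$.

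*Targets and budget.* There are $n\ge2$ targets. Target $i$ has a loss $u_i\in[-1,1]$, a feasible set $C_i\subseteq X$ containing its actual profile $\hat x_i$, and a cost function $c_i\ge0$ with $c_i(\hat x_i)=0$. A *configuration* is an element $x\in\prod_iC_i$, and its cost is $c(x)=\sum_ic_i(x_i)$. The budget is $B$. Put $P=\bigcup_iC_i$. Our lower bounds use the costs $c_i(y)=\sum_k\eta_{ik}|y_k-\hat x_{ik}|$ of [15].

*Attacker.* The attacker has unknown weights $w$ with $\|w\|_1\le W$, where $W\ge1$. We call $w\cdot y$ the *utility* of profile $y$. He attacks a machine displaying $y$ with probability proportional to $e^{w\cdot y}$. The defender's expected loss and her optimum are
$$U_w(x)=\frac{\sum_iu_ie^{w\cdot x_i}}{\sum_ie^{w\cdot x_i}},\qquad \mathrm{OPT}=\min_{c(x)\le B}U_w(x).$$

*Data.* At each step the defender builds a honeynet of at most $n$ machines with arbitrary profiles from $X$, and observes one independent attack. She may choose honeynets adaptively, and they are not charged to the budget.

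*Goal.* Fix $\epsilon\in(0,1/8]$ and $\beta\in[0,1]$. A configuration $x$ is *$(\epsilon,\beta)$-optimal* if $c(x)\le(1+\beta)B$ and $U_w(x)\le\mathrm{OPT}+\epsilon$. When $\beta=0$, we set $\Lambda=W$.

## 3 Finding a Near-Optimal Feature Configuration

The algorithm guesses a weight vector $v$, plans against it, and tests a short list of its predictions. If they all pass, the plan is good against $w$, even if $v$ is far from $w$. If one fails, we obtain a hyperplane separating $v$ from $w$.

Throughout this section,
$$\xi=\epsilon/68,\qquad R=\ln\frac n{2\xi},\qquad \kappa(g)=1+\frac{e^{|g|}}n.$$
Note that $\kappa(R)\le1/\xi$ and $ne^{2-R}\le15\xi$.

### 3.1 Testing a guess

**Lemma 1.** *Let $z\in X-X$, $g\in\mathbb R$, $\tau\in(0,1]$ and $\delta'\le1/2$. There is a test $(z,g,\tau)$ using $O(\kappa(g)\tau^{-2}\log(1/\delta'))$ attacks on one honeynet that, with probability at least $1-\delta'$, accepts only if $w\cdot z\ge g-\tau$ and rejects only if $w\cdot z\le g-\tau/2$. This remains true if a fraction $c_0\tau/\kappa(g)$ of the attacks is altered, for an absolute constant $c_0>0$.*

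*Proof.* Write $z=x-y$ and $r=\min\{n-1,\lceil e^{|g|}\rceil\}$. If $g\ge0$, display $x$ once and $y$ on $r$ machines. Otherwise exchange their roles. As a function of $t=w\cdot z$, the probability that one of the $r$ machines is attacked is $p(t)=r/(r+e^{\pm t})$, which is monotone.

We have $1/(2\kappa(g))\le re^{-|g|}\le2$. So on $[g-1,g]$, both $p$ and $|p'|=p(1-p)$ are $\Theta(1/\kappa(g))$. Hence $p(g-\tau)$ and $p(g-\tau/2)$ differ by $\Theta(\tau/\kappa(g))$. Compare the observed frequency with their midpoint. If $t\notin[g-\tau,g-\tau/2]$, the Chernoff bound puts the frequency on the correct side with a quarter of this difference to spare. Inside the interval, either answer is allowed. ∎

A *check* of $v$ is a test $(z,g,\tau)$ with $g\le v\cdot z$. Until the proof of Theorem 1, we assume that all tests answer correctly.

The next lemma certifies an approximate minimizer of a set with few checks. It is a noise-tolerant form of the conic certificates of [6,12].

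**Lemma 2.** *There is $K=O(m\log(2mW))$ with the following property. Let $Y$ be finite and nonempty with $Y-Y\subset[-1,1]^m$. From $v$ and $Y$ one can compute $y_0,\dots,y_k\in Y$, with $k\le K$ and $v\cdot y_j$ nondecreasing, such that*
$$w\cdot(y_j-y_{j-1})\ge-\frac1{12K}\ \text{ for all }j\quad\Longrightarrow\quad w\cdot(y-y_0)\ge-\frac13\ \text{ for all }y\in Y.$$

*Proof.* Scan $Y$ in nondecreasing order of $v\cdot y$, and let $y_0$ be the first element. Put $\lambda=1/(6W)$. Having selected $y_0,\dots,y_j$, define
$$z_i=y_i-y_{i-1},\qquad G_j=\lambda^2I+\sum_{i\le j}z_iz_i^\top.$$
Select the current element $y$ as $y_{j+1}$ if $(y-y_j)^\top G_j^{-1}(y-y_j)>1$, and skip it otherwise.

Each selection at least doubles the determinant. Bounding the determinant by the trace gives $2^k\lambda^{2m}\le(\lambda^2+k)^m$, so $k=O(m\log(2mW))$.

The conclusion is immediate for selected elements. If $y$ is skipped at stage $j$, then $y-y_j=\lambda e+\sum_{i\le j}\mu_iz_i$ for some $e,\mu$ with $\|e\|_2^2+\sum_i\mu_i^2\le1$. Thus
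$$y-y_0=\lambda e+\sum_{i\le j}(1+\mu_i)z_i,\qquad 0\le1+\mu_i\le2.$$
It follows that $w\cdot(y-y_0)\ge-\lambda W-2K/(12K)=-1/3$. ∎

We use two kinds of checks.

*Near checks.* For $s=1,\dots,\lceil\log_2(1/\xi)\rceil$, let
$$Z_s=\{z\in P-P:\kappa(v\cdot z)\le2^s\},\qquad \tau_s=\xi2^{s-1}/m.$$
Choose from $Z_s$ a basis of its span with maximum volume. By Cramer's rule, every element of $Z_s$ has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner [1]. For each basis vector $z$, run the checks $(z,v\cdot z,\tau_s)$ and $(-z,-v\cdot z,\tau_s)$.

These checks use $\tilde O(\sum_sm2^s/\tau_s^2)=\tilde O(m^3/\xi^2)$ attacks. If they all accept, then $|(w-v)\cdot z|\le\xi2^{s-1}$ on $Z_s$. Taking the least $s$ with $z\in Z_s$ gives
$$|(w-v)\cdot z|\le\xi\,\kappa(v\cdot z)\le1\qquad\text{for all }z\in P-P\text{ with }|v\cdot z|\le R.\tag{1}$$

*Level checks.* For an integer $t$, let
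$$H_t=\{x\in P:v\cdot x\ge t+R-1\},\qquad L_t=\{y\in P:v\cdot y\le t\}.$$
Call level $t$ *sound* if $w\cdot(x-y)\ge R-2$ for all $x\in H_t$ and $y\in L_t$. This is vacuous if either set is empty.

Otherwise, apply Lemma 2 to $H_t$ and to $-L_t$, obtaining sequences that start at $x_0$ and $-y_0$. Check $(z,0,1/(12K))$ for each consecutive difference $z$ in either sequence. Also check $(x_0-y_0,R-1,1/3)$. If all accept, level $t$ is sound, because
$$w\cdot(x-y)=w\cdot(x-x_0)+w\cdot(x_0-y_0)+w\cdot(y_0-y)\ge R-2.$$
One level costs $\tilde O(m^3+1/\xi)$ attacks.

For a configuration $x$, put $M(x)=\max_iv\cdot x_i$ and $t(x)=\lceil M(x)-R\rceil$.

**Lemma 3.** *If (1) holds and level $t(x)$ is sound, then $|U_w(x)-U_v(x)|\le34\xi$.*

*Proof.* Let $x_*$ attain $M(x)$. Put $g_i=v\cdot(x_*-x_i)\ge0$ and $g_i'=w\cdot(x_*-x_i)$. If $g_i\le R$, then (1) gives
$$|e^{-g_i'}-e^{-g_i}|\le2\xi\kappa(g_i)e^{-g_i}=2\xi(e^{-g_i}+1/n).$$
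If $g_i>R$, then $x_*\in H_{t(x)}$ and $x_i\in L_{t(x)}$. So $g_i'\ge R-2$, and the same difference is at most $e^{2-R}\le15\xi/n$.

Since $\sum_ie^{-g_i}\ge1$, the differences sum to at most $17\xi\sum_ie^{-g_i}$. Normalization at most doubles this relative error, so the two attack distributions are within $34\xi$ in $\ell_1$. ∎

### 3.2 Choosing the levels

The overrun enters in the following lemma. It lets us distinguish only $\lceil1/\beta\rceil$ ways of dividing the budget between decoys and other targets. Each division requires few levels, regardless of how many configurations realize it.

**Lemma 4.** *Let $\|v\|_1\le W+1$, and let $x^\circ$ minimize $U_v$ subject to $c(x)\le(1+\beta)B$. One can compute from $v$ a set $T$ of $O(R\Lambda)$ levels such that, if (1) holds and every level in $T$ is sound, then $x^\circ$ is $(\epsilon,\beta)$-optimal.*

*Proof.* At most $2W+3$ levels have both $H_t$ and $L_t$ nonempty. If $\Lambda=W$, take all of them. Lemma 3 then applies to every configuration, and the claim follows.

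Otherwise $\beta>0$. Put $u^\circ=U_v(x^\circ)$, and call target $i$ a *decoy* if $u_i<u^\circ-\xi$. Include $t(x^\circ)$ in $T$, so that $U_w(x^\circ)\le u^\circ+34\xi$. It remains to ensure that
$$U_w(x)\ge u^\circ-34\xi\qquad\text{whenever }c(x)\le B.\tag{2}$$
This is trivial if there are no decoys. Otherwise, for $j=1,\dots,\lceil1/\beta\rceil$, define
$$\theta_j=\max\{v\cdot y:\ i\text{ a decoy},\ y\in C_i,\ c_i(y)\le j\beta B\}.$$
Include in $T$ all integers in $[\theta_j-2R-2,\lceil\theta_j\rceil]$ for each $j$.

Fix $x$ with $c(x)\le B$. Let $j\ge1$ be least such that $x$ spends at most $j\beta B$ on decoys. It then spends at most $B-(j-1)\beta B$ elsewhere. Form $x'$ from $x$ by giving one decoy a profile attaining $\theta_j$ and resetting the other decoys to their actual profiles. Then $c(x')\le(1+\beta)B$, so $U_v(x')\ge u^\circ$. Consequently,
$$0\le\sum_i(u_i-u^\circ)e^{v\cdot x_i'}\le-\xi e^{\theta_j}+2ne^{M(x)}.$$
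Since $2n/\xi=4e^R$, we get $M(x)\ge\theta_j-R-2$, and hence $t(x)\ge\theta_j-2R-2$.

If $t(x)\le\lceil\theta_j\rceil$, then $t(x)\in T$. Lemma 3 and $U_v(x)\ge u^\circ$ give (2).

If not, put $t=\lceil\theta_j\rceil\in T$. A profile attaining $M(x)$ lies in $H_t$, and every decoy's profile in $x$ lies in $L_t$. By soundness, the true attacker hits a decoy with probability at most $ne^{2-R}\le15\xi$. Therefore $U_w(x)\ge u^\circ-\xi-30\xi$, which again gives (2). ∎

**Theorem 1.** *For every instance, an $(\epsilon,\beta)$-optimal configuration can be found with probability at least $1-\delta$ from*
$$\tilde O\!\left(\frac{m^4}{\epsilon^2}+\Lambda\Big(\frac m\epsilon+m^4\Big)\right)$$
*attacks. The hidden factor is polylogarithmic in $n,m,W,1/\epsilon,1/\delta$. The guarantee persists if the attacker alters a fraction $c_1/(m/\epsilon+m\log(2mW))$ of the attacks in each test, for an absolute constant $c_1>0$.*

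*Proof.* Start with $\Gamma=\{w':\|w'\|_1\le W+1\}$ and repeat the following steps.

1. Let $v$ be the centroid of $\Gamma$. Compute $x^\circ$ and $T$ as in Lemma 4.
2. Run the near checks, and the level checks for $T$.
3. If all accept, return $x^\circ$. Otherwise take a rejected check $(z,g,\tau)$ and intersect $\Gamma$ with $\{w':w'\cdot z\le v\cdot z\}$.

A returned configuration is correct by Lemma 4.

Every tolerance is at least $\tau_0=\min\{\xi/m,1/(12K)\}$, so a rejection implies $w\cdot z\le v\cdot z-\tau_0/2$. As $\|z\|_\infty\le1$, the $\ell_1$ ball of radius $\tau_0/2$ about $w$ always remains in $\Gamma$. By Grünbaum's theorem [8], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. Hence there are $O(m\log(W/\tau_0))=\tilde O(m)$ rounds, and we stop the algorithm at this bound.

Each round uses $\tilde O(m^3/\xi^2+\Lambda(m^3+1/\xi))$ attacks. Take $\delta'$ to be $\delta$ divided by the maximum number of tests. Finally, every check has $\tau/\kappa(g)=\Omega(\tau_0)$, so Lemma 1 gives the claim about poisoning. ∎

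By comparison, the poisoning fraction tolerated in [15] is $\epsilon\rho/(4\alpha m)$.

For discrete features, the logarithmic dependence on $W$ can be removed as well.

**Corollary 1.** *If $X\subseteq\{0,1\}^m$ and $\beta>0$, then $\mathrm{poly}(m)\cdot\tilde O(1/(\beta\epsilon)+1/\epsilon^2)$ attacks suffice for every $w\in\mathbb R^m$, with no dependence on $\|w\|$.*

*Proof.* Fix $D\ge1$. For every $z\in\{-1,0,1\}^m$, impose $w'\cdot z=w\cdot z$ if $|w\cdot z|\le D$, and $w'\cdot z\ge D$ if $w\cdot z>D$. This polyhedron contains $w$ and contains no line, so it has a vertex $w'$. Cramer's rule gives $\|w'\|_1\le m\cdot m!\,D$.

Among any $n$ or fewer machines, $w$ and $w'$ have the same top profiles. Their utility gaps from the top either agree or are both at least $D$. Their attack distributions are therefore within $2ne^{-D}$ in $\ell_1$.

Run Theorem 1 with $W=m\cdot m!\,D$ and $D=C\log(nm/(\beta\epsilon\delta))$. For a large constant $C$, the runs against $w$ and $w'$ are within $\delta$ in total variation, and $|U_w-U_{w'}|\le\epsilon$ everywhere. Rescaling $\epsilon$ and $\delta$ finishes the proof. ∎

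The term in $\Lambda$ disappears if honeypots can display blends of two profiles.

**Corollary 2.** *If $(x+y)/2\in X$ for all $x,y\in P$, then $\tilde O(m^4/\epsilon^2)$ attacks suffice, even for $\beta=0$.*

*Proof.* Let $Y=\{z/2:z\in P-P,\ v\cdot z>R\}$. Differences of elements of $Y$ are differences of midpoints, so they can be tested. Omit the level checks. If $Y$ is nonempty, check instead the consecutive differences given by Lemma 2, together with $(2y_0,R,1/3)$. Acceptance implies $w\cdot z\ge R-1$ whenever $z\in P-P$ and $v\cdot z>R$. The proof of Lemma 3 then applies to every configuration, and the rest of Theorem 1 is unchanged. ∎

## 4 Bounding the Number of Attacks from Below

A machine cannot run half of an operating system, and we now show that this matters. In this section, honeynets may have any prescribed number $h\ge2$ of machines. The model of Section 2 corresponds to $h=n=2$.

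Let $X$ be a product of binary or categorical features. Let $a$ be a nonnegative integer vector such that $x\mapsto a\cdot x$ is injective on $X$. Call a pair $(x,y)$ *ordered* if $a\cdot x>a\cdot y$, and put $A=\max_Xa\cdot x-\min_Xa\cdot x$.

A *$Q$-system* for $a$ consists of $Q$ vectors $b^s$ and $Q$ disjoint nonempty sets $E_s$ of ordered pairs such that:

- every $(x,y)\in E_s$ has $a\cdot(x-y)=1$ and $b^s\cdot(x-y)=0$;
- every ordered pair outside $E_s$ has $b^s\cdot(x-y)\ge1$.

Thus $b^s$ ranks the profiles as $a$ does, except that it ties the pairs in $E_s$. A budget can force the defender to locate these ties.

**Lemma 5.** *Suppose that there is a $Q$-system with $Q\ge3$, and put $D=\ln(hQ/\epsilon)$. If $\beta A\le1$ and $W\ge D(\|a\|_1+\max_s\|b^s\|_1)$, then on some two-target instance, finding an $(\epsilon,\beta)$-optimal configuration with probability $2/3$ requires $\Omega(Q(1+1/(h\epsilon)))$ attacks.*

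*Proof.* Let $C_1=C_2=X$, $u_1=0$ and $u_2=1$. Let $\hat x_1$ minimize $a\cdot x$, and let $\hat x_2$ maximize it. Set
$$c_1(y)=a\cdot(y-\hat x_1),\qquad c_2(x)=a\cdot(\hat x_2-x),\qquad B=A-1.$$
These costs charge a nonnegative price for each changed feature value, so they have the form used in [15].

Displaying $y$ on target 1 and $x$ on target 2 costs the integer $A-a\cdot(x-y)$. Since $\beta B<1$, this is affordable exactly when $(x,y)$ is ordered, with or without the overrun.

Put $g=\ln(1/(2\epsilon)-1)\in(0,D]$ and $w^s=Db^s+ga$. Then $\|w^s\|_1\le W$. Under $w^s$, pairs in $E_s$ have utility gap $g$ and loss $1-2\epsilon$. Other ordered pairs have gap at least $D$ and loss greater than $1-\epsilon$. A successful algorithm must therefore output a pair in $E_s$.

Consider a reference attacker who finds the profile $x$ with the largest $a\cdot x$ in the honeynet and attacks a uniformly random machine displaying it. By injectivity, $x$ is the first entry of a pair in $E_s$ for at most one $s$. For that index, attacker $w^s$ can be coupled to disagree with the reference attacker with probability at most $he^{-D}+\min\{1,he^{-g}\}$. For every other index, the bound is $he^{-D}$. Here $he^{-D}=\epsilon/Q$ and $e^{-g}\le3\epsilon$.

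Run an algorithm using $N$ attacks against the reference attacker. This run does not depend on $s$, and its output belongs to at most one $E_s$. Sum the disagreement probabilities along the run and average over $s$. The average success probability is at most
$$\frac1Q+\frac{N(\epsilon+\min\{1,3h\epsilon\})}Q.$$
Requiring this to be at least $2/3$ proves the lemma. ∎

To match Theorem 1, we need a system whose weights are barely larger than $Q$. In positional notation, adding one to a number usually changes a single digit. In a residue number system it changes every digit, and this lets us single out one step.

**Lemma 6.** *Let $q_1,\dots,q_d$ be distinct primes with product $Q$. Let $X$ have $d+1$ categorical features, with $q_1,\dots,q_d$ and $d+1$ values respectively. There is a $Q$-system with $A\le2dQ$ and $\|a\|_1+\|b^s\|_1=O(md^2Q)$ for every $s$.*

*Proof.* For $j\le d$ and $l\in\{0,\dots,q_j-1\}$, let $a_{j,l}$ be the integer in $[0,Q)$ that is congruent to $l$ modulo $q_j$ and to $0$ modulo the other primes. Give the last feature the weights $0,Q,\dots,dQ$.

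The residue of $a\cdot x$ modulo $q_j$ is the value of feature $j$. Once these values are known, $a\cdot x$ also determines the last feature. This proves injectivity, and clearly $A\le2dQ$.

Every integer $t\in[(d-1)Q,dQ]$ equals $a\cdot x$ for some $x$. Indeed, set feature $j$ to $t\bmod q_j$ for each $j\le d$. These features contribute some $t'\in[0,dQ)$ with $t'\equiv t\pmod Q$. The difference $t-t'$ is a multiple of $Q$ in $(-Q,dQ]$, which the last feature supplies. Hence the disjoint sets
$$E_s=\{(x,y):a\cdot x=a\cdot y+1,\ a\cdot y\equiv s\ (\mathrm{mod}\ Q)\},\qquad 0\le s<Q,$$
are all nonempty.

Write $\{\cdot\}$ for the fractional part, and put $\sigma=\sum_j1/q_j$. Let $\phi^s_{j,l}=\{(l-s-1)/q_j\}$ for $j\le d$, and let $\phi^s$ vanish on the last feature. Define
$$b^s=(d-\sigma)a+\phi^s.$$
Then $b^s\cdot x=\Phi_s(a\cdot x)$, where
$$\Phi_s(t)=(d-\sigma)t+\sum_{j\le d}\left\{\frac{t-s-1}{q_j}\right\}.$$
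From $t$ to $t+1$, the $j$-th fractional part changes by $1/q_j-1$ if $t\equiv s\pmod{q_j}$, and by $1/q_j$ otherwise. Therefore
$$\Phi_s(t+1)-\Phi_s(t)=\#\{j:t\not\equiv s\ (\mathrm{mod}\ q_j)\}.$$
This increment is zero when $t\equiv s\pmod Q$, and at least one otherwise. Two consecutive increments cannot both vanish. Summing increments gives both properties of a $Q$-system. The norm bound follows from $\|a\|_\infty\le dQ$. ∎

**Theorem 2.** *For all $W,\beta,\epsilon,h$ there is a two-target instance with $m=O(\log^2(2\Lambda))$ on which finding an $(\epsilon,\beta)$-optimal configuration with probability $2/3$ requires*
$$\Omega\!\left(\frac{\Lambda}{\ell^6}\Big(1+\frac1{h\epsilon}\Big)+\frac1{\epsilon^2}\right)$$
*attacks, where $\ell=\ln(h\Lambda/\epsilon)$. For $h=2$, this is $\tilde\Omega(\Lambda/\epsilon+1/\epsilon^2)$.*

*Proof.* It suffices to give an instance for each of the two terms.

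For the second term, take one binary feature, zero costs, losses $0$ and $1$, and $w=\pm8\epsilon$. The best configuration has loss $1/(1+e^{8\epsilon})<1/2-\epsilon$, and all others have loss at least $1/2$. The defender must therefore identify the sign of $w$. On any honeynet, the two attack distributions have Kullback–Leibler divergence at most $(16\epsilon)^2/8$. The chain rule and Pinsker's inequality give $\Omega(1/\epsilon^2)$.

For the first term, put $Q_0=\Lambda/(C\ell^5)$ for a large constant $C$. If $Q_0<6$, the second term dominates. Otherwise, apply Lemma 6 to the first $d$ primes, where $d$ is maximal subject to $Q\le Q_0$. Chebyshev's estimates show that the first $d+1$ primes are $O(\log\Lambda)$. Hence $m=O(\log^2\Lambda)$ and $Q=\Omega(\Lambda/\ell^6)$.

Both $A$ and $D(\|a\|_1+\|b^s\|_1)$ are $O(\ell^5Q)$, so they are at most $\Lambda$ when $C$ is large. Lemma 5 now applies. ∎

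For example, the first ten primes give eleven categorical features with 140 values in total, and $Q>6\cdot10^9$. Against a nearly rational attacker, the defender then needs over $10^9$ attacks. With one more unit of budget, she could make the two targets look identical and beat OPT with no data at all.

An exponential bound also holds without one-hot constraints.

**Theorem 3.** *Let $X=\{0,1\}^m$ with $m\ge4$, and let $h=2$. Suppose that $\beta\le2^{-m-1}$ and $W\ge Cm2^m(m+\ln(1/\epsilon))$ for a large constant $C$. Then some two-target instance requires $\Omega(F_{m+1}/\epsilon)$ attacks, where $F_k$ is the $k$-th Fibonacci number.*

*Proof.* We use a result of Chevyrev, Searles and Slinko [4, Lemma 1 and the proof of Theorem 3(a)]. For a suitable odd $q<2^{m-1}$, the vector $a=(2,4,\dots,2^{m-1},q)$ has distinct subset sums, and there are $F_{m+1}$ vectors $z^s\in\{-1,0,1\}^m$ with $a\cdot z^s=1$.

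Put $E_s=\{(x,y):x-y=z^s\}$ and $b^s=\|z^s\|_1a-z^s$. For an ordered pair with difference $z$,
$$b^s\cdot z=\|z^s\|_1(a\cdot z)-z^s\cdot z$$
is a nonnegative integer. It vanishes exactly when $a\cdot z=1$ and $z$ agrees with $z^s$ on the support of $z^s$. In that case $z-z^s\in\{-1,0,1\}^m$ is orthogonal to $a$, and distinctness of subset sums forces $z=z^s$.

This is an $F_{m+1}$-system with $A<2^{m+1}$ and $\|b^s\|_1=O(m2^m)$. Apply Lemma 5. ∎

## 5 Computing the Configuration in Polynomial Time

The algorithm of Theorem 1 solves the planning problem exactly, which is NP-hard [15]. An overrun also removes this obstacle, at the price of more attacks. In this section, $X$ and each $C_i$ are products over $d\le m$ binary or categorical features, and costs are sums of nonnegative prices over features.

We use the following result of Chierichetti et al. [5]. For a logit model on $J$ items, $O(J\xi^{-2}\log J)$ adaptive queries to pairs, and proportional time, suffice with high probability to compute log-weights whose choice distribution is within $\xi$ in $\ell_1$ of the true one on every subset. No bound on the weights is needed.

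**Theorem 4.** *For $\beta>0$ and every $w\in\mathbb R^m$, an $(\epsilon,\beta)$-optimal configuration can be found with probability $2/3$ from $\tilde O(n^2m^4/(\beta\epsilon^2))$ attacks on two-machine honeynets. The running time is polynomial in the input size, $1/\epsilon$ and $1/\beta$. Neither bound depends on $w$.*

*Proof.* Here let $\xi=1/\lceil12/\epsilon\rceil$. We may assume $B>0$, since for $B=0$ we can delete the values of positive price and reset $B$ to 1.

Round each price down to an integer number of units of size $\beta B/(nd)$, and put $\tilde B=\lfloor nd/\beta\rfloor$. A configuration of cost at most $B$ uses at most $\tilde B$ units. A configuration using at most $\tilde B$ units costs at most $(1+\beta)B$.

We first build a shortlist for each target $i$. For $j\le d$ and $k\le\tilde B$, consider the feasible profiles that use exactly $k$ units and agree with $\hat x_i$ after feature $j$. If there are any, store one of nearly maximum utility. Because utility is additive, the candidates are obtained from the profiles stored at stage $j-1$, one for each value of feature $j$. Select among them by successive tests $(x-y,0,\xi/(2m))$, each of which uses two machines.

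The features have at most $2m$ values in total. So after stage $d$, each stored profile is within $\xi$ of the maximum utility at its rounded cost. Repeat the procedure for minimum utility. Altogether there are $O(nm\tilde B)$ tests, each using $\tilde O(m^2/\xi^2)$ attacks.

The shortlists contain a good configuration. Let $x^*$ attain OPT. Replace $x_i^*$ by the stored near-maximizer $x_i'$ of the same rounded cost if $u_i<\mathrm{OPT}$, and by the stored near-minimizer otherwise. In either case,
$$(u_i-\mathrm{OPT})e^{w\cdot x_i'}\le(u_i-\mathrm{OPT})e^{w\cdot x_i^*}+4\xi e^{w\cdot x_i'}.$$
Summing over $i$ gives $U_w(x')\le\mathrm{OPT}+4\xi$.

Next, apply [5] to the $J=O(n\tilde B)$ pairs consisting of a target and one of its shortlisted profiles. The learned model predicts the loss of every shortlisted configuration within $\xi$.

Finally, try each item as the heaviest item of the configuration. Fix it at its target, discard heavier items, and normalize its weight to 1. Round the other weights to multiples $\tilde f_i$ of $\xi/n$, and the losses to multiples $\tilde u_i$ of $\xi$. This changes predicted losses by at most $3\xi$.

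The pair $(\sum_i\tilde u_i\tilde f_i,\sum_i\tilde f_i)$ takes polynomially many values. Dynamic programming over targets finds the least rounded cost for each value. Over all trials, return a configuration of least ratio among those using at most $\tilde B$ units. Every ratio is within $4\xi$ of the true loss, so the output has loss at most $U_w(x')+8\xi\le\mathrm{OPT}+\epsilon$. ∎

## 6 Related Work

*Deception and learning in Stackelberg games.* The model and the learn-then-plan guarantee are due to Shi et al. [15], who build on Haghtalab et al. [9]. Their method is non-adaptive and recovers the entire score function. They prove no sample lower bound. Peng et al. [14] and Bacchiocchi et al. [2] study how many best responses are needed to learn an optimal commitment. We are not aware of an earlier result relating the deception budget to the amount of data.

*Optimization from comparisons.* Cohen-Addad et al. [6], using the inference method of Kane et al. [12,13], minimize a linear function over any subset of $\{0,1\}^m$ with $\tilde O(m^2)$ exact comparisons. Combining certificates with cutting planes is their idea, and Section 3 adapts it. Noisy comparisons were studied in [10], and Corollary 2 follows the idea in [13] of comparing differences. Our additions are the certificates for logit losses and the budget argument of Lemma 4. Theorem 3 is consistent with [6] because the attacker compares profiles, whereas the defender optimizes over configurations.

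*Hard rankings.* Jamieson and Nowak [11] give planar point sets whose ranking requires every adjacent comparison. The Fibonacci construction on the cube, and the fact that its flips are additively representable, are due to [4]. That construction yields exponent $\log_2((1+\sqrt5)/2)\approx0.69$ in $\Lambda$. Lemma 6 reaches the optimal exponent 1 using categorical features.

*Logit models with large weights.* Dong et al. [7] prove lower bounds for steep logistic bandits by hiding one good action, much as Lemma 5 hides one tie. Chen et al. [3] obtain dependence $R_{\max}^8$ on the reward range for learning a high-reward policy from preferences. Chierichetti et al. [5] avoid any dependence on scale, but their bound is at least linear in the number of items, which here can be $2^m$.

## 7 Discussion

We close with the limits of these results.

First, the bounds match in $W$, $\beta$ and $\epsilon$ up to logarithms, in the worst case over instances. We have not determined the optimal polynomial in $m$. For $X=\{0,1\}^m$ with the costs of [15], our bounds leave the exponent of $\Lambda$ between $0.69$ and $1$.

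Second, the hard instances align the defender's costs closely with the attacker's preferences and place the budget at a threshold. Other instances may need far less data.

Third, we count attacks and allow the honeynet to be rebuilt adaptively. The method of [15] needs only $m$ fixed configurations, which may be preferable when rebuilding is expensive and the weights are small.

Finally, Theorem 1 is nearly optimal in data and Theorem 4 is efficient in time. Whether one algorithm can achieve both remains open.
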